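\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\LTD}{\mathrm{LTD}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\FOP}{\mathrm{FOP}}
\newcommand{\NFOP}{\mathrm{NFOP}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\st}{\mathrm s}
\newcommand{\ad}{\mathrm a}
\newcommand{\eps}{\varepsilon}

\title{Tree Dimension and Higher-Arity Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend tree dimension and leveled tree dimension to families of $k$-ary relations, $k\geq 2$. Let the first $k-1$ sides of a box grow while the last has $n$ points, chosen either statically or adaptively. We show that the maximal number of traces, normalized per row, converges to an integer, which is either always $2^n$ or obeys the Sauer--Shelah bound. In the same limit, the number of online prediction mistakes per row is bounded, logarithmic, or linear in $n$. In the static setting, the bounded case is exactly the absence of the functional order property ($\NFOP_k$). The adaptive setting gives two further notions of higher-arity stability. All three hold for stable formulas composed with arbitrary $k$-ary functions, but, in contrast with arity one, they are distinct. In fact, some $\NFOP_k$ theory has a formula for which both adaptive notions fail.
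\end{abstract}

\maketitle

\section{Powers of Leaf Sets}

We write $[n]=\{0,\dots,n-1\}$ and take $\log$ to base two. A \emph{leaf set} of height $n$ is a set $B\subseteq 2^n$ of binary sequences. For $c\in 2$, let $B/c=\{b: c^\frown b\in B\}$. We say $B$ \emph{splits} at level $t$ if two of its members first differ at coordinate $t$. The next two definitions are equivalent to those of Walker \cite{walker}.

\begin{definition}
The \emph{tree dimension} of a leaf set is given by $\TD(\emptyset)=-1$, $\TD(2^0)=0$, and, for nonempty $B$ of positive height,
\[
\TD(B)=\begin{cases}
\TD(B/0)+1 & \text{if } \TD(B/0)=\TD(B/1),\\
\max\{\TD(B/0),\TD(B/1)\} & \text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{definition}
A \emph{leveled tree} with levels $L\subseteq[n]$ is a leaf set with $2^{|L|}$ members which splits only at levels in $L$. For nonempty $B$, the \emph{leveled tree dimension} $\LTD(B)$ is the largest $|L|$ over all leveled trees contained in $B$.
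\end{definition}

Notice that $\LTD(B)\leq\TD(B)\leq\log|B|$. Also, suppose a learner guesses the bits of an unknown member of $B$ in order, and is told the answer after each guess. The optimal worst-case number of mistakes satisfies the recursion above, so it equals $\TD(B)$.

\begin{fact}[\cite{walker}]\label{f:walker}
If $B\subseteq 2^n$ and $\LTD(B)\leq d$, then $|B|\leq\sum_{i\leq d}\binom ni$.
\end{fact}

From this inequality,\footnote{Up to reversing the coordinates, the level sets of leveled trees in $B$ are the order-shattered sets of Anstee, R\'onyai, and Sali \cite{ars}.} Walker derives both the Sauer--Shelah Lemma, which concerns dependent (NIP) formulas, and Bhaskar's adaptive version \cite{bhaskar}, which concerns stable ones. Dependence has an established analogue in every arity, with a Sauer--Shelah Lemma due to Chernikov, Palac\'in, and Takeuchi \cite{cpt} and a theory of PAC learning \cite{ct}. The main analogue of stability is $\NFOP_k$. It was introduced by Terry and Wolf \cite{tw} and developed by Abd Aldaim, Conant, and Terry \cite{act}, who characterize it by counting types when $k=2$.

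We know of no earlier adaptive Sauer--Shelah Lemma or online learning theorem in higher arity. We prove both in Section~\ref{s:families}, and we find that stability splits into three different properties. The main tool is Theorem~\ref{t:power}, which says that a large leaf set of matrices is accounted for by a power of one ordinary leaf set.

Fix $k\geq2$, and let $A=A_m=[m]^{k-1}$. A \emph{$p$-box} is a Cartesian product of sets of size $p$. We regard elements of $(2^A)^n$ as matrices with $n$ columns and with rows indexed by $A$. Reading the entries column by column, with $A$ in a fixed order, makes any $\cB\subseteq(2^A)^n$ a leaf set of height $n|A|$. For $u\in2^A$, let $\cB/u=\{h:u^\frown h\in\cB\}$. The \emph{power} $B^A$ of a leaf set $B\subseteq2^n$ consists of the matrices whose rows all lie in $B$. An adversary may play separately in each row, so
\begin{equation}\label{e:power}
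|B^A|=|B|^{|A|}\qquad\text{and}\qquad \TD(B^A)\geq|A|\,\TD(B).
\end{equation}

\begin{definition}
Let $Q\subseteq A$, and let $B_a\subseteq2^n$ be nonempty for each $a\in Q$. We define when $\cB\subseteq(2^A)^n$ \emph{realizes} $(B_a)_{a\in Q}$ by recursion on $n$. If $n=0$, we require $\cB\neq\emptyset$. If $n>0$, we require that every $v\in2^Q$ with all $B_a/v(a)$ nonempty extends to some $u\in2^A$ such that $\cB/u$ realizes $(B_a/v(a))_{a\in Q}$. When every $B_a$ equals $B$, we say $\cB$ \emph{realizes $B$ on $Q$}.
\end{definition}

This asks for more than $B^Q\subseteq\cB|_Q$, since each column must be extended before the next one is seen.

\begin{theorem}\label{t:power}
Let $n,p\geq1$ and $\eps>0$, and let $m$ be sufficiently large. For every nonempty $\cB\subseteq(2^A)^n$, there are nonempty leaf sets $B,B'\subseteq2^n$, each realized by $\cB$ on some $p$-box, such that
\[
\log|\cB|\leq(\log|B|+\eps)|A|\qquad\text{and}\qquad\TD(\cB)\leq(2\,\TD(B')+\eps)|A|.
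\]
\end{theorem}

For $k=2$, and with the weaker conclusion $B^Q\subseteq\cB|_Q$, the first inequality is known from work of Karpovsky and Milman \cite{km} and Huang and Ye \cite{hy}.

We prove the two inequalities together. For the first, let $V(B)=\log|B|$, let $\kappa=1$, and let $\phi$ be the binary entropy function. For the second, let $V=\TD$, $\kappa=1/2$, and $\phi(q)=\min\{q,1-q\}$. In both cases, $0\leq V(B)\leq n$ for nonempty $B\subseteq2^n$, and for $0\leq q\leq 1$ we have
\begin{equation}\label{e:step}
\phi(q)+(1-q)V(B/0)+qV(B/1)\leq V(B),
\end{equation}
provided that an empty $B/c$ has weight zero and its term is omitted. This follows from concavity of the logarithm in the first case and from the recursion for $\TD$ in the second.

\begin{lemma}\label{l:column}
For every nonempty $\cB\subseteq(2^A)^{n+1}$, there is a random $U\in2^A$, with $\cB/U$ always nonempty, such that
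\[
\kappa V(\cB)\leq\kappa\,\E V(\cB/U)+\sum_{a\in A}\E\,\phi\big(\Pr(U_a=1\mid W)\big)+\sqrt\theta\,|A|
\]
whenever $0<\theta\leq1$ and $W$ is a function of $U$ with at most $2^{\theta|A|}$ values.
\end{lemma}

\begin{proof}
In the first case, let $U$ be the first column of a uniformly random member of $\cB$. Writing $H$ for entropy, we have $\log|\cB|=H(U)+\E\log|\cB/U|$ and $H(U)\leq H(W)+\sum_aH(U_a\mid W)$, which suffices.

In the second case, generate $U$ one bit at a time. If the two continuations have equal tree dimension, flip a fair coin. Otherwise, take the one of larger tree dimension. If $N$ coins are flipped, then $\TD(\cB)=N+\TD(\cB/U)$.

For $g\in2^A$, let $D_g$ be the number of flips which disagree with $g$. Then $N/2-D_g$ is a sum of $|A|$ martingale differences in $[-1/2,1/2]$, so $\E e^{\lambda(N/2-D_g)}\leq e^{\lambda^2|A|/8}$ for all $\lambda>0$. By Jensen's inequality, any nonempty $G\subseteq2^A$ satisfies
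\[
\E\max_{g\in G}(N/2-D_g)\leq\inf_{\lambda>0}\left(\frac{\ln|G|}\lambda+\frac{\lambda|A|}8\right)=\sqrt{\frac{|A|\ln|G|}2}.
\]
Let $g(W)$ list a most likely value of each $U_a$ given $W$. Then $\E N/2\leq\E D_{g(W)}+\sqrt\theta\,|A|$. Finally, $\E D_{g(W)}$ is at most the expected Hamming distance from $U$ to $g(W)$, which is the sum in the statement.
\end{proof}

The next lemma is a version for arrays of the conditioning argument of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}.

\begin{lemma}\label{l:pin}
Let $\Sigma$ be a finite set, let $p\geq1$ and $\gamma>0$, and let $m$ be sufficiently large. For every random $Z\in\Sigma^A$, there is $R\subseteq A$ with $|R|\leq\gamma|A|$ and $\E\,\Delta(Z_R,Q)\leq\gamma$. Here $Q$ is an independent, uniformly random $p$-box, and $\Delta(w,Q)$ is the total variation distance between the law of $Z_Q$ given $Z_R=w$ and the product of its marginals.
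\end{lemma}

\begin{proof}
Choose an integer $N\geq 1$ with $2p^{k-1}\log|\Sigma|/N\leq\gamma^2$. For each of the $k-1$ coordinates, draw $s$ elements of $[m]$ independently and uniformly. Let $R_s$ be the set of $a\in A$ having some coordinate among the draws for that coordinate. Let $h(s)$ be the average of $H(Z_a\mid Z_{R_s})$ over the draws and over $a\in A$. By telescoping, some $s\leq Np$ satisfies $h(s)-h(s+p-1)\leq\log|\Sigma|/N$.

Draw $p$ more elements for each coordinate, obtaining a map $q:[p]^{k-1}\to A$. If $i'\neq i$, then $q(i')$ uses a draw which $q(i)$ does not use. Hence the entropy of $Z_{q(i)}$, given $Z_{R_s}$ and all the other $Z_{q(i')}$, is at least $h(s+p-1)$ on average. By the chain rule, the nonnegative quantity
\[
I=\sum_iH(Z_{q(i)}\mid Z_{R_s})-H\big((Z_{q(i)})_i\mid Z_{R_s}\big)
\]
has average at most $\gamma^2/2$.

For large $m$, the map $q$ is injective with probability at least $1/2$, and in that event its image is a uniform $p$-box. So we may fix a value $R$ of $R_s$ for which the average of $I$ over $p$-boxes is at most $\gamma^2$. Now $I$ is the expected relative entropy of the two laws in the statement, so Pinsker's and Jensen's inequalities give $\E\,\Delta\leq\gamma$. Lastly, $|R|\leq kNp\,m^{k-2}\leq\gamma|A|$ for large $m$.
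\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
We first prove the following by induction on $n\geq0$. For every $\eta>0$, all sufficiently large $m$, and every nonempty $\cB\subseteq(2^A)^n$, there are nonempty sets $B_a\subseteq2^n$, for $a\in A$, such that
\begin{enumerate}
\item[(i)] $\sum_aV(B_a)\geq\kappa V(\cB)-\eta|A|$, and
\item[(ii)] $\cB$ realizes $(B_a)_{a\in Q}$ for all but an $\eta$ fraction of the $p$-boxes $Q$.
\end{enumerate}
This is trivial for $n=0$. Assume it for $n$, and let $\Sigma$ be the set of pairs $(c,C)$ with $c\in2$ and $\emptyset\neq C\subseteq2^n$. For a probability measure $\nu$ on $\Sigma$, put
\[
J(\nu)=\phi\big(\nu(c=1)\big)+\E_\nu V(C).
\]
The function $J$ is uniformly continuous, with values in $[0,n+1]$. Choose $0<\delta<1/|\Sigma|$ so that conditioning any $\nu$ on the set of letters of mass at least $\delta$ changes $J(\nu)$ by at most $\eta/2$. Let $\gamma>0$ be sufficiently small in terms of $k$, $n$, $p$, $\eta$, and $\delta$.

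Given a nonempty $\cB\subseteq(2^A)^{n+1}$, apply the inductive hypothesis, with $\gamma$ in place of $\eta$, to each nonempty $\cB/u$. Call the resulting sets $B_{u,a}$. Take $U$ from Lemma~\ref{l:column}, let $Z_a=(U_a,B_{U,a})$, take $R$ from Lemma~\ref{l:pin}, and let $W=Z_R$. For each value $w$ of $W$, let $\nu_{w,a}$ be the law of $Z_a$ given $W=w$, and put
\[
e(w,Q)=\Delta(w,Q)+\Pr\big(\cB/U\text{ does not realize }(B_{U,a})_{a\in Q}\mid W=w\big).
\]
Then $\E\,e(W,Q)\leq2\gamma$. Lemma~\ref{l:column}, with $\theta=\gamma\log|\Sigma|$, gives
\[
\E\sum_aJ(\nu_{W,a})\geq\kappa V(\cB)-(\gamma+\sqrt\theta)|A|.
\]
The values $w$ with $\E_Q\,e(w,Q)>\sqrt\gamma$ have total probability at most $2\sqrt\gamma$, so they contribute at most $2\sqrt\gamma(n+1)|A|$ to the left side. Since $\gamma$ is small, we can fix $w$ such that
\[
\E_Q\,e(w,Q)\leq\sqrt\gamma\qquad\text{and}\qquad\sum_aJ(\nu_{w,a})\geq\kappa V(\cB)-\eta|A|/2.
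\]

Define $B_a\subseteq2^{n+1}$ by letting $B_a/c$ maximize $V$ among the sets $C$ with $\nu_{w,a}(c,C)\geq\delta$. If there is no such $C$, let $B_a/c$ be empty. Since $\delta<1/|\Sigma|$, the set $B_a$ is nonempty. By (\ref{e:step}) and the choice of $\delta$, we have $V(B_a)\geq J(\nu_{w,a})-\eta/2$. This proves (i).

By Markov's inequality, $e(w,Q)<\delta^{|Q|}$ for all but an $\eta$ fraction of the $p$-boxes. Fix such a $Q$, and fix $v\in2^Q$ with every $B_a/v(a)$ nonempty. The word $(v(a),B_a/v(a))_{a\in Q}$ has mass at least $\delta^{|Q|}$ under the product of the $\nu_{w,a}$. Thus, with positive probability, $Z_Q$ equals this word and $\cB/U$ realizes $(B_{U,a})_{a\in Q}$. Any such value of $U$ is the required extension of $v$. This proves (ii) and completes the induction.

Now let $n\geq1$ and $0<\eps\leq1$. Put $\beta=\eps/(n2^{2^n})$, and take $\eta=\min\{\eps,\beta^{p^{k-1}}/2\}$. By (i), at least an $\eps/n$ fraction of the rows satisfy $V(B_a)\geq\kappa V(\cB)/|A|-2\eps$. So one set $B$ satisfying this inequality equals $B_a$ on at least a $\beta$ fraction of the rows. By Fact~\ref{f:box}, for large $m$ these rows contain more than an $\eta$ fraction of the $p$-boxes. By (ii), $\cB$ realizes $B$ on one of them. Rescaling $\eps$ finishes the proof.
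\end{proof}

\section{Higher-Arity Families}\label{s:families}

Let $\cF$ be a nonempty family of subsets of a nonempty product $X_1\times\cdots\times X_k$. We write $X=X_1\times\cdots\times X_{k-1}$ and $Y=X_k$. In model theory, $\cF$ is the family defined by a formula $\varphi(z;x_1,\dots,x_k)$ as $z$ varies.

\begin{definition}
An \emph{$m$-grid} is a map $\bar x:A_m\to X$ which is a product of maps $[m]\to X_i$. A \emph{labeling} of depth $n$ is a map $\alpha:(2^A)^{<n}\to Y$. It is \emph{static} if $\alpha(h)$ depends only on the length of $h$. For $F\in\cF$, we define $\chi_{\bar x,\alpha}(F)=(u_0,\dots,u_{n-1})\in(2^A)^n$ by
\[
u_t(a)=1\quad\Longleftrightarrow\quad\big(\bar x(a),\alpha(u_0,\dots,u_{t-1})\big)\in F.
\]
\end{definition}

Each of the following notions has two versions. We use the superscript $*=\st$ when only static labelings are allowed, and $*=\ad$, for adaptive, when all labelings are allowed.

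\begin{definition}
Taking maxima over $m$-grids and labelings of depth $n$, let
\[
\pi^*(m,n)=\max|\chi_{\bar x,\alpha}(\cF)|\qquad\text{and}\qquad M^*(m,n)=\max\TD(\chi_{\bar x,\alpha}(\cF)).
\]
\end{definition}

Consider a game in which an adversary announces a grid and then names $n$ points of $Y$, one at a time. For each point, a learner guesses the entries of its column one by one. The answers must be consistent with some $F\in\cF$. By backward induction, the optimal number of mistakes is $M^\ad(m,n)$. If the $n$ points are announced in advance, it is $M^\st(m,n)$.

\begin{definition}
A nonempty leaf set $B$ is \emph{$*$-free} for $\cF$ if, for every $m$, some $m$-grid and labeling satisfy $B^A\subseteq\chi_{\bar x,\alpha}(\cF)$. We define $\TD^*(\cF)$ and $\LTD^*(\cF)$ to be the suprema of $\TD(B)$ and $\LTD(B)$ over all $*$-free leaf sets.
\end{definition}

Notice that
\begin{equation}\label{e:four}
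\LTD^\st\leq\TD^\st\leq\TD^\ad\qquad\text{and}\qquad\LTD^\st\leq\LTD^\ad\leq\TD^\ad.
\end{equation}
These definitions also make sense for $k=1$, where $A$ is a single point. In that case, $\LTD^\st$ is the VC dimension, both $\LTD^\ad$ and $\TD^\ad$ are the Littlestone dimension, and $\TD^\st$ is finite exactly when the Littlestone dimension is finite (see \cite{hms}). So each of the last three detects stability.

\begin{theorem}\label{t:limit}
Fix $n\geq1$ and $*\in\{\st,\ad\}$. Let $\pi^*(n)$ and $\tau^*(n)$ be the largest size and the largest tree dimension of a $*$-free leaf set of height $n$. As $m\to\infty$,
\[
\pi^*(m,n)^{1/m^{k-1}}\to\pi^*(n)\qquad\text{and}\qquad\tau^*(n)\leq\frac{M^*(m,n)}{m^{k-1}}\leq2\tau^*(n)+o(1).
\]
In particular, the first limit exists and is an integer.
\end{theorem}

\begin{proof}
Suppose $\chi_{\bar x,\alpha}(\cF)$ realizes $B$ on a box $Q$. To each initial segment $(v_0,\dots,v_{t-1})$ of a matrix in $B^Q$, we can assign extensions $(u_0,\dots,u_{t-1})$, coherently in $t$, so that complete matrices are sent into $\chi_{\bar x,\alpha}(\cF)$. Put $\alpha'(v_0,\dots,v_{t-1})=\alpha(u_0,\dots,u_{t-1})$. This extends to a labeling, static if $\alpha$ is static, with $B^Q\subseteq\chi_{\bar x|_Q,\alpha'}(\cF)$.

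In particular, a witness to the definition of freeness for one grid size gives witnesses for all smaller sizes. There are finitely many leaf sets of height $n$, so we can choose $p$ such that every one of them with a witness of size $p$ is $*$-free. The upper bounds now follow from Theorem~\ref{t:power}, and the lower bounds from (\ref{e:power}).
\end{proof}

\begin{lemma}\label{l:closed}
If $B$ is $*$-free and a nonempty $B'\subseteq B$ splits only at levels in $L$, then the restriction $B'|_L$ is $*$-free.
\end{lemma}

\begin{proof}
Each matrix in $(B'|_L)^A$ lifts uniquely to $(B')^A$. For $t\in L$, the first $t$ columns of the lift are determined by the columns in $L\cap[t]$. So the original labeling can be simulated at the levels in $L$.
\end{proof}

\begin{cor}[Higher-Arity Sauer--Shelah Dichotomy]\label{c:main}
For each $*\in\{\st,\ad\}$, the following hold for all $n\geq1$.
\begin{enumerate}
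\item If $\LTD^*(\cF)=\infty$, then $\pi^*(n)=2^n$ and $\tau^*(n)=n$.
\item If $\LTD^*(\cF)=d<\infty$, then
\[
\pi^*(n)\leq\binom n0+\binom n1+\cdots+\binom nd\qquad\text{and}\qquad\tau^*(n)\leq d\log(n+1).
\]
\item If $\TD^*(\cF)=\infty$, then $\tau^*(n)\geq\lfloor\log(n+1)\rfloor$.
\end{enumerate}
Thus $\tau^*(n)$ is bounded, logarithmic, or linear, according as both, one, or neither of the two dimensions is finite.
\end{cor}

\begin{proof}
For (1), apply Lemma~\ref{l:closed} to a leveled tree with $n$ levels. Part (2) follows from Fact~\ref{f:walker} and $\TD(B)\leq\log|B|$. For (3), let $e=\lfloor\log(n+1)\rfloor$. Some free leaf set has a subset of tree dimension $e$ with $2^e$ members. This subset splits at no more than $2^e-1\leq n$ levels. Restrict it to those levels using Lemma~\ref{l:closed}, and then repeat the last label until the height is $n$. Neither step changes the tree dimension.
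\end{proof}

The binomial bound is tight. Let each $X_i$ be $\mathbb N$, and let $\cF$ consist of the relations in which every $x\in X$ is related to at most $d$ points of $Y$. The sequences with at most $d$ ones form an $\st$-free leaf set, and taking $m=1$ shows that $\TD^\ad(\cF)\leq d$. For $k=1$, the static trichotomy of mistake rates is due to Hanneke, Moran, and Shafer \cite{hms}.

\subsection{The Functional Order Property}

Let $H_\ell=\{h_0,\dots,h_{\ell-1}\}\subseteq2^\ell$, where $h_i(t)=1$ if and only if $t\leq i$. In our notation, the definitions in \cite{act,cpt} read as follows.

\begin{definition}
The family $\cF$ has \emph{$\ell$-$\FOP_k$} if $H_\ell^A\subseteq\chi_{\bar x,\alpha}(\cF)$ for some $\ell$-grid and static labeling. It has $\FOP_k$ if this holds for all $\ell$, and otherwise it is $\NFOP_k$. Replacing $H_\ell$ by $2^\ell$ defines $\IP_k$.
\end{definition}

By Corollary~\ref{c:main}, $\IP_k$ is equivalent to $\LTD^\st(\cF)=\infty$. We now identify the other static dimension. Terry and Wolf \cite{tw} also pass between trees and orders when studying $\NFOP_2$, by way of regular partitions. Our argument instead adapts a potential function of Alon, Hanneke, Holzman, and Moran \cite{ahhm}, and it gives a polynomial error term. Below, $\LD$ is the ordinary Littlestone dimension, with matrices viewed as subsets of $A\times[n]$.

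\begin{theorem}\label{t:fop}
The following are equivalent.
\begin{enumerate}
\item $\cF$ is $\NFOP_k$.
\item $\TD^\st(\cF)<\infty$.
\item There are $C,\eps>0$ such that, for all $m,n\geq1$, every $m$-grid and static labeling of depth $n$ satisfy
\[
\LD(\chi_{\bar x,\alpha}(\cF))\leq Cm^{k-1}+Cn^Cm^{k-1-\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\TD(\cB)\leq\LD(\cB)$, letting $m\to\infty$ in (\ref{e:power}) shows that (3) implies (2).

Let $C_e$ be obtained from $H_{2^e}$ by deleting coordinate $0$ and listing the others in decreasing order of $2$-adic valuation. The nodes of $C_e$ correspond to dyadic intervals of indices $i$, and each level cuts exactly one interval in half. So $\TD(C_e)=e$. If $\cF$ has $\FOP_k$, then every $C_e$ is $\st$-free. Hence (2) implies (1).

Assume (1), and choose $\ell\geq2$ such that $\ell$-$\FOP_k$ fails. Let $\cB=\chi_{\bar x,\alpha}(\cF)$. Fix a tuple of $\ell$ columns, and let $\mathcal D\subseteq(2^\ell)^A$ be the projection of $\cB$ to that tuple. Call $S\subseteq A$ \emph{full} for $\cE\subseteq\mathcal D$ if $H_\ell^S\subseteq\cE|_S$. A full set contains no $\ell$-box, so by Fact~\ref{f:box} it has size at most $z=O(m^{k-1-2\eps})$ for some $\eps=\eps(k,\ell)>0$.

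Number the rows from $0$. Let $\Phi_a(\cE)$ count the full sets for $\cE$ which use only rows $\geq a$, and let $\cE_{a,\sigma}$ consist of the members of $\cE$ whose row $a$ is $\sigma$. Consider a set $S$ of rows $>a$. If $S$ is full for some $\cE_{a,\sigma}$, then it is full for $\cE$. If it is full for $\cE_{a,\sigma}$ for all $\sigma\in H_\ell$, then $S\cup\{a\}$ is also full for $\cE$. Therefore
\[
\sum_{\sigma\in H_\ell}\Phi_{a+1}(\cE_{a,\sigma})\leq(\ell-1)\Phi_a(\cE),
\]
and we can fix $\sigma(a,\cE)\in H_\ell$ whose term is at most $(1-1/\ell)\Phi_a(\cE)$.

Given a matrix in $\mathcal D$, start with $\cE=\mathcal D$ and scan its rows in order. Whenever row $a$ equals $\sigma=\sigma(a,\cE)$, mark $a$ and replace $\cE$ by $\cE_{a,\sigma}$. The potential $\Phi_a(\cE)$ starts at no more than $(|A|+1)^z$ and never increases. It stays at least $1$, because $\cE$ contains the given matrix. So there are at most $\ell z\ln(|A|+1)$ marks, and there are $2^{O(m^{k-1-\eps})}$ possible sets of marks. The set of marks determines the whole scan. Hence, for every row, marked or not, it determines an element of $H_\ell$ which differs from that row.

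Partition $\cB$ according to the sets of marks for all $n^\ell$ tuples of columns. There are $2^{O(n^\ell m^{k-1-\eps})}$ classes. Within one class, the possible values of row $a$ form a subset of $2^n$ which contains no copy of $H_\ell$ on any tuple of columns. By Fact~\ref{f:hodges}, this subset has Littlestone dimension at most $D(\ell)$. Running one learner for each row, we make at most $D(\ell)|A|$ mistakes on the class. Combining the classes by Fact~\ref{f:wm} gives (3).
\end{proof}

\subsection{Applications}

So far, only the last coordinate has been chosen adaptively. The same dimensions govern what happens when all of them are.

\begin{definition}
A \emph{growth rule} of length $n$ chooses, at each time $t<n$, a point $(x_{1,t},\dots,x_{k,t})$ as a function of the trace of $F$ on the box of points chosen earlier. Each $F\in\cF$ then determines an array in $2^{[n]^k}$. We view the set of these arrays as a leaf set by listing the cells of $[n]^k$ in order of their largest index, with ties broken in a fixed way.
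\end{definition}

The tree dimension of this leaf set counts mistakes in predicting the edges of a hypergraph whose vertices arrive online. The next theorem is the adaptive counterpart of the lemma in \cite{cpt}.

\begin{theorem}\label{t:growth}
Suppose $\LTD^\ad(\cF)$ is finite whichever coordinate is placed last. Then there are $C,\eps>0$ such that the leaf set $\cB$ of every growth rule of length $n$ satisfies
\[
\TD(\cB)\leq\log|\cB|\leq Cn^{k-\eps}.
\]
Otherwise, for all $n\geq2$, some growth rule has $\log|\cB|\geq\TD(\cB)\geq c\,n^k$, where $c>0$ depends only on $k$.
\end{theorem}

\begin{proof}
In the first case, choose $p$ so that, whichever coordinate is last, no $p$-grid and labeling of depth $p$ produce all possible matrices.

Suppose the levels of some leveled tree in $\cB$ contain a $2p$-box. We may assume that the $p$th smallest element of its last side is at least the $p$th smallest element of each other side. Keep the upper half $P_k$ of the last side and the lower halves $P_1,\dots,P_{k-1}$ of the others. By fixing the values at all remaining levels, we obtain a leveled tree in $\cB$ whose levels are exactly $P_1\times\cdots\times P_k$.

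The members of this tree agree on all cells revealed before time $\min P_k$. So they share the points $x_{i,t}$ for $i<k$ and $t\in P_i$, and these points form a $p$-grid. For $t\in P_k$, the point $x_{k,t}$ is determined by the values on the cells of the box whose last index is less than $t$. This gives a labeling which produces all matrices, a contradiction. By Fact~\ref{f:box}, we get $\LTD(\cB)=O(n^{k-2\eps})$ for some $\eps>0$, and Fact~\ref{f:walker} gives the bound.

In the second case, let $p=\lfloor n/2\rfloor$. By Corollary~\ref{c:main}, the leaf set $2^p$ is $\ad$-free for some choice of last coordinate. Present a witnessing $p$-grid during the first $p$ steps, and follow its labeling during the next $p$ steps. Then $|\cB|\geq2^{p^k}$. Since $\cB$ has height $n^k$, Fact~\ref{f:walker} implies $\LTD(\cB)\geq c\,n^k$.
\end{proof}

Next we show that even the largest of the four dimensions is finite for a basic class of examples. Given a structure $\mathcal M$, a formula $\psi(w_0,\dots,w_k)$ in tuples of variables, and a function $g:X_1\times\cdots\times X_k\to M^{|w_0|}$, let $\cF_{\psi,g}$ consist of all sets
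\[
\{x:\mathcal M\models\psi(g(x),f_1(x),\dots,f_k(x))\},
\]
where $f_i$ is any function into $M^{|w_i|}$ which does not depend on the $i$th coordinate. For $k=2$, the $\NFOP_2$ conclusion below is the composition lemma of \cite{act}.

\begin{theorem}
If $\mathcal M$ is stable, then $\TD^\ad(\cF_{\psi,g})$ is finite whichever coordinate is placed last. In particular, $\cF_{\psi,g}$ is $\NFOP_k$.
\end{theorem}

\begin{proof}
By symmetry, we may keep the given order. The family defined by $\psi$ as $w_k$ varies has finite Littlestone dimension $D$. The learner of Fact~\ref{f:soa} for this family is definable, since having Littlestone dimension at least a given number is a first-order condition. That is, for each $s\in2^t$, some formula $\theta_s(e_0,\dots,e_t)$ says that the learner guesses $1$ at $e_t$ after receiving the answers $s$ at $e_0,\dots,e_{t-1}$.

Fix $n$, an $m$-grid, and a labeling of depth $n$. Suppose $F$ is given by $f_1,\dots,f_k$ and produces the labels $y_0,\dots,y_{n-1}$. In row $a$, run the learner on the points
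\[
e_{a,t}=(g,f_1,\dots,f_{k-1})(\bar x(a),y_t),
\]
and let $v_t\in2^A$ collect the guesses for column $t$. Since $f_k$ does not depend on $y_t$, at most $D|A|$ of these guesses are wrong.

Now fix the first $t$ columns, and with them $y_0,\dots,y_t$. The vector $v_t$ is determined by the sets $\{a:\theta_s(e_{a,0},\dots,e_{a,t})\}$ for $s\in2^t$. The arguments coming from $g$ form a fixed function of $a$, and those coming from $f_i$ do not depend on the $i$th coordinate of $a$. By Fact~\ref{f:comp} with $j=k-1$, there are only $2^{o(|A|)}$ possibilities for $v_t$ as $F$ and its defining functions vary. List these possibilities for each history.

A choice of one list position for each of the $n$ columns is a guessing rule. There are $2^{o(|A|)}$ such rules, and for every $F$ one of them makes at most $D|A|$ mistakes. Fact~\ref{f:wm} gives $M^\ad(m,n)\leq(3D+o(1))|A|$, so $\TD^\ad(\cF_{\psi,g})\leq3D$ by (\ref{e:power}).
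\end{proof}

\subsection{Separating the Dimensions}

A theory is $\NFOP_k$ if every formula $\varphi(z_0;z_1,\dots,z_k)$, in tuples of variables, defines an $\NFOP_k$ family. In arity one, deep trees force long orders (Fact~\ref{f:hodges}). In higher arity, this fails even if we may look for the order in any formula of the theory.

\begin{theorem}\label{t:theory}
For every $k\geq2$, there is an $\omega$-categorical $\NFOP_k$ theory with a formula whose family has $\LTD^\ad=\infty$.
\end{theorem}

\begin{proof}
Consider finite structures consisting of a set $S$, a meet-tree $(Y,\wedge)$, and an arbitrary relation $R\subseteq S^{k-1}\times Y$. Finite meet-trees have strong amalgamation, and $r$ elements generate a meet-tree with fewer than $2r$ nodes. So these structures have a Fra\"iss\'e limit, whose theory is $\omega$-categorical and eliminates quantifiers \cite[Chapter 7]{hodges}.

We first show that every $2^n$ is $\ad$-free for
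\[
\varphi(z;x_1,\dots,x_{k-1},y)=R(x_1,\dots,x_{k-1},y\wedge z).
\]
Let $S=[m]$, and let $Y_0$ be a single node, which we call terminal. To form $Y_{n+1}$, take a chain of nodes $c_u$, one for each $u\in2^A$, with $R(a,c_u)$ holding if and only if $u(a)=1$. Put a node $y$ above the chain, and attach a copy of $Y_n$ on a new branch above each $c_u$. Every $z$ in the copy above $c_u$ satisfies $y\wedge z=c_u$. Our labeling asks $y$, and on seeing the column $u$ it continues in that copy. The terminal nodes produce all matrices, and this finite structure embeds in the limit.

Now we prove $\NFOP_k$. A meet of several nodes equals the meet of two of them, so every formula is a Boolean combination of equations and formulas $R(x_1,\dots,x_{k-1},y\wedge y')$. Since $\NFOP_k$ formulas are closed under Boolean combinations \cite{act}, it suffices to treat these, with their variables distributed in any way among $z_0,\dots,z_k$.

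Choose $m$ values for each of $z_0,\dots,z_{k-1}$ and five values for $z_k$, and count the truth tables on $[m]^k\times[5]$ which can arise. A formula with $\FOP_k$ has at least $5^{m^k}$ of them. We show that each of our formulas has at most $2^{(2+o(1))m^k}$.

This is clear if the formula omits some $z_i$, which covers the equations in $S$. The nodes among the chosen values generate a labeled meet-tree with $m^{O(m)}$ possible isomorphism types, which covers the equations in $Y$. There remains $R(x_1,\dots,x_{k-1},y\wedge y')$ with one variable in each $z_i$. Its truth table is determined by the isomorphism type of the generated meet-tree and by the relevant values of $R$. If $z_k$ supplies a variable of sort $Y$, there are at most $2(m+5)m^{k-1}$ such values. Otherwise, there are at most $4m\cdot5m^{k-2}$.
\end{proof}

\begin{theorem}
For every $k\geq2$, every pattern of finite and infinite dimensions allowed by \textup{(\ref{e:four})} occurs for some family.
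\end{theorem}

\begin{proof}
There are six patterns. The families $\{\emptyset\}$ and $\mathcal P(\mathbb N^k)$ give the two extremes, and Theorems~\ref{t:theory} and~\ref{t:fop} give $\TD^\st<\infty=\LTD^\ad$. For the other three, let $X=\mathbb N^{k-1}$.

First, let $Y=\mathbb Q$, and let $\cF$ consist of the sets $\{(x,y):y\leq f(x)\}$ for $f:X\to\mathbb Q$. This family has $\FOP_k$. Suppose the first column, with label $y_0$, is nonconstant. If $y_1\geq y_0$, then a row beginning with $0$ must continue with $0$. If $y_1<y_0$, then a row beginning with $1$ must continue with $1$. So $2^2$ is not $\ad$-free, and $\LTD^\ad<\infty=\TD^\st$.

Second, let $Y=\mathbb Q^X$, and use the sets $\{(x,y):y(x)\leq f(x)\}$. Constant labels witness $\FOP_k$. Performing a binary search in every row at once shows that $\LTD^\ad=\infty$. With two fixed labels, no row can display both $01$ and $10$, so $\LTD^\st\leq1$.

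Third, recall the leaf sets $C_e$ from the proof of Theorem~\ref{t:fop}. Let $Y$ consist of the triples $(e,m,h)$, where $h$ is a proper initial sequence of columns of a matrix in $C_e^{A_m}$. For each such matrix $(u_t)_t$, put into $\cF$ the set
\[
\big\{\big(a,(e,m,(u_0,\dots,u_{t-1}))\big):a\in A_m,\ u_t(a)=1\big\}.
\]
Every $C_e$ is $\ad$-free, so $\TD^\ad=\infty$. Notice that if a member of $\cF$ has nonzero columns at two distinct labels, then one label extends the other, and the longer label determines the column at the shorter one. A witness to $3$-$\FOP_k$ would supply two distinct labels, and two members of $\cF$ whose columns are nonzero at both labels and differ at both labels. So $\TD^\st<\infty$.

Finally, suppose some $2$-grid and labeling of depth two produce all matrices. Let $u$ be a nonconstant first column, with label $y_0$, and let $y_1$ be the next label. Several nonzero second columns occur, so $y_1$ properly extends $y_0$. Every row of the grid takes both values among these columns, so its row in $y_1$ is a splitting node of $C_e$. But $C_e$ has only one splitting node on each level. Hence these rows are all equal, which is impossible because $y_1$ records $u$. Thus $\LTD^\ad\leq1$.
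\end{proof}

In the first of these three examples, $\LTD^\ad$ remains finite if another coordinate is placed last, since two points of $\mathbb Q$ in the grid already forbid some column. So $\NFOP_k$ in every coordinate is neither necessary nor, by Theorem~\ref{t:theory}, sufficient for the bound in Theorem~\ref{t:growth}. We do not know whether the separations other than Theorem~\ref{t:theory} also hold for complete theories.

\appendix
\section{Standard Tools}

\begin{fact}[Erd\H os \cite{erdos}]\label{f:box}
For all $j,p\geq1$, there is $\eps>0$ such that every subset of $[m]^j$ containing no $p$-box has size $O(m^{j-\eps})$. Also, by repeated use of Jensen's inequality, a subset of density at least $\beta$ contains at least a $\beta^{p^j}-o(1)$ fraction of all $p$-boxes as $m\to\infty$.
\end{fact}

The \emph{Littlestone dimension} of a family of sets is the largest depth of a complete binary tree of membership questions in which every branch is followed by some member. A structure is \emph{stable} if this is finite for every family defined by a formula as its parameters vary.

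\begin{fact}[Littlestone \cite{littlestone}]\label{f:soa}
The Littlestone dimension is the optimal number of mistakes in guessing membership at adversarially chosen points. It is attained by always guessing an answer whose consistent subfamily has the largest dimension.
\end{fact}

\begin{fact}[Littlestone and Warmuth \cite{lw}]\label{f:wm}
Given $N$ guessing rules, there is a deterministic rule which makes at most $3(L+\log N)$ mistakes whenever one of them makes at most $L$.
\end{fact}

\begin{fact}[Shelah; see {\cite[Lemma 6.7.9]{hodges}}]\label{f:hodges}
For each $\ell$, there is $D(\ell)$ such that any family of Littlestone dimension greater than $D(\ell)$ has members $F_i$ and points $y_t$, for $i,t<\ell$, with $y_t\in F_i$ if and only if $t\leq i$.
\end{fact}

\begin{fact}\label{f:comp}
If $\mathcal M$ is NIP (in particular, if it is stable), $j\geq1$, and $\theta(w_0,\dots,w_j)$ is a formula, then $|\cF_{\theta,g}|\leq2^{o(m^j)}$, uniformly over all functions $g$ on $[m]^j$.
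\end{fact}

Indeed, the composition lemma of Chernikov and Hempel \cite{ch} (see also \cite{che}) says that no family $\cF_{\theta,g}$ has $\IP_j$. By \cite{cpt}, a family without $\IP_j$ has at most $2^{O(m^{j-\eps})}$ traces on any $m$-box, for some $\eps>0$. To obtain uniformity, apply this to a single $g$ which contains all the finite functions on disjoint boxes.

\end{document}
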